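# The Limits of Selective Querying for Parameter Estimation in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a Bayesian network can be learned from *selective queries*, which request an instance conditioned on chosen values of some controllable variables. Tong and Koller showed experimentally that such queries save data, using a learner that discards what an instance says about the ancestors of the queried variables. This paper determines the largest asymptotic saving available to any learner in two settings: networks without v-structures, with any set of controllable variables, and arbitrary networks with all variables controllable. In both, the infimum of the KL risk constant over positive parameters is an integer that can be read off the graph. It can be zero, so the saving can be unbounded even on three binary nodes. We also construct fully controllable $n$-node binary chains, with exponentially rare transitions, on which $\Theta(n)$ selective queries reach a minimax risk that takes $\Theta(2^n)$ random samples or interventions. Every learner based on the Tong–Koller update rule needs $\Omega(2^n)$ queries there.

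## 1 Introduction

When data is expensive, it helps to ask for instances of a particular type. Tong and Koller [12] brought this idea to parameter estimation in *Bayesian networks (BNs)*. Their learner fixes the values of some variables and receives an instance from the resulting conditional distribution. It updates only those nodes that are neither queried nor ancestors of a queried node. Their experiments show a clear gain over random sampling, but do not say how large the gain could be for a learner that used the whole instance.

Several lines of work bear on this question. Optimal design [1, 5] expresses the best asymptotic risk as a trace of information matrices, and [5] gives a regression example whose gain is of the order of the dimension. Chaining ratios of probabilities is a standard technique in conditional sampling [2, 3], although conditional samples do not improve the worst-case rate for learning an unstructured distribution in total variation [9]. Independence assumptions are known to make unsampled probabilities identifiable in capture–recapture and case-control studies [8, 4], and [6] gives graphical conditions for inference under outcome-dependent sampling. We use the trace criterion, ratio chaining and the missing-cell idea. To our knowledge, the largest possible gain in a BN has not been determined before.

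We determine it for networks that have no v-structures or have all variables controllable (Theorem 4.1). Without v-structures, random sampling pays for every clique of the graph. At the most favorable parameters, an active learner pays only for the cliques that are *shielded* from the controllable variables, plus a correction for each component.

One might expect upstream information to be a small refinement. On a binary tree, however, the update rule of [12] with fixed query frequencies gains less than a factor of two, whereas the full instance can give an unbounded gain. We also prove a finite-sample separation, with matching bounds, on a family of chains (Theorem 5.1). As in [12], every query has unit cost, however rare the event it requests.

## 2 Learning Bayesian Networks

Let $\mathcal G$ be a known directed acyclic graph on $X_1,\dots,X_n$, where $X_i$ takes values in $\{0,\dots,r_i-1\}$, $r_i\ge2$, and has parents $\mathbf U_i$. The parameters $\theta$ are the entries of the *conditional probability distributions (CPDs)*. They are positive throughout, and $d$ of them are free. The *loss* of an estimate $\hat\theta$ is $KL(P_\theta\|P_{\hat\theta})$, and its *risk* is the expected loss.

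Let $\Gamma$ be the undirected skeleton of $\mathcal G$. A *clique* is a nonempty complete set, not necessarily maximal, and its *weight* is $\omega(K)=\prod_{v\in K}(r_v-1)$. A node is *simplicial* if its neighbors are pairwise adjacent. A *v-structure* is a node with two nonadjacent parents.

We use some standard facts [10]. If $\mathcal G$ has no v-structure, then $\Gamma$ is chordal, and the distributions of the network are exactly those of the form $P\propto e^f$ with $f\in L(\Gamma)$. Here $L(\Gamma)$ is the space of functions

$$f(x)=\sum_{K\text{ a clique}}\psi_K(x_K),\qquad \psi_K=0\text{ whenever a coordinate of }x_K\text{ is }0.\tag{1}$$

Every sum of functions of cliques has this form up to a constant. In particular $d=\sum_K\omega(K)$. Separation in $\Gamma$ implies conditional independence in this model.

We also use Dirac's lemma [7]: a chordal graph is either complete or has two nonadjacent simplicial nodes.

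## 3 Active Learning

A set $\mathcal C$ of nodes is *controllable*. A *query* $q$ assigns values to a subset of $\mathcal C$ and returns a sample from $P_\theta(\cdot\mid q)$. The empty query returns a random sample. A learner asks $N$ queries, possibly adaptively and at random, and outputs $\hat\theta$.

A direction in parameter space has a *score* $f(x)$, the derivative of $\ln P_\theta(x)$ in that direction. Additive constants in $f$ play no role. The Fisher information of a random sample and of a query are the quadratic forms

$$I(f)=\operatorname{Var}(f),\qquad J_q(f)=\operatorname{Var}(f\mid q).$$

A *design* $w$ is a distribution on queries that gives the empty query positive weight. Put $J_w=\sum_q w_qJ_q$, and define the *risk constant*

$$R(\theta)=\inf_w\operatorname{tr}(IJ_w^{-1}).$$

It does not depend on the coordinates. Its meaning is classical (compare [5]), and we include a proof that covers adaptive learners.

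**Proposition 3.1** *Let $M_N(\delta)$ be the minimax risk over the ball of radius $\delta$ around $\theta$. As $\delta\to0$, both $\liminf_N 2NM_N(\delta)$ and $\limsup_N 2NM_N(\delta)$ tend to $R(\theta)$.*

**Proof.** Use the norm defined by $I$, and fix $\eta>0$. Let $\tilde\theta$ be the projection of the estimate onto the ball. For small $\delta$, every $\theta'$ in the ball satisfies $J_q(\theta')\preceq J_q+\eta I$ and incurs loss at least $\frac{1-\eta}{2}\|\tilde\theta-\theta'\|^2$. The latter follows from Taylor's theorem for estimates in a fixed neighborhood of $\theta$, and from a constant lower bound on the loss outside it.

Place a smooth prior on the ball, with finite information $J_\pi$. The van Trees inequality [14] bounds the mean squared error matrix below by $(\bar J+J_\pi)^{-1}$, where $\bar J$ is the prior average of the information in the data. By the chain rule, $\bar J\preceq N(\sum_q\bar w_qJ_q+\eta I)$, where $\bar w_q$ is the expected frequency of $q$. For large $N$ we therefore have $\bar J+J_\pi\preceq N(1+2\eta)J_w$ for some design $w$. This gives the lower bound.

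For the upper bound, draw queries independently from $w$. The mean under $\theta'$ of the response's score vector at $\theta$ is a smooth function of $\theta'$, with derivative $J_w$ at $\theta$. Apply its local inverse to the empirical mean, and output $\theta$ if that mean is outside a fixed small neighborhood of zero. Hoeffding's inequality and Taylor's theorem show that $2N$ times the worst risk tends to $\operatorname{tr}(IJ_w^{-1})$ as $N\to\infty$ and then $\delta\to0$. ∎

Random sampling has constant $d$, so the *gain* from active learning is $d/R(\theta)$.

Now consider the update rule of [12], or interventions, with fixed query frequencies. The CPD row for $\mathbf U_i=u$ receives independent draws at some rate $W_i(u)\le1$. The resulting constant is

$$\sum_i(r_i-1)\sum_u\frac{P(u)}{W_i(u)}\ \ge\ \sum_i(r_i-1)\ \ge\ n.\tag{2}$$

A binary tree has $d=2n-1$, so there the gain is less than two.

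## 4 The Largest Possible Gain

We begin with a simple case that breaks the bound (2). Take a binary chain $X_1\to X_2\to X_3$ whose two ends are controllable. Conditional independence gives

$$\frac{P(001)}{P(000)}=\frac{P(101)}{P(100)}=\frac{P(101)}{P(111)}\cdot\frac{P(111)}{P(100)}.$$

There are chains in which both factors on the right equal a small number $\lambda^2$. They can be measured with about $\lambda^{-2}$ uses of the queries $X_1=X_3=1$ and $X_1=1$. Measuring the left side directly takes about $\lambda^{-4}$ samples. The learner thus estimates a rare probability much faster than it could by counting occurrences.

We now determine how far this effect extends. Call a clique $K$ *shielded* if there is a set $S$, disjoint from $K$ and possibly empty, such that $K\cup S$ is a clique and every path in $\Gamma$ from $K$ to $\mathcal C$ meets $S$. Paths of length zero count, so a shielded clique contains no controllable node. Let

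$$\sigma=\sum_{K\text{ shielded}}\omega(K).$$

Let $\kappa$ be the sum of the following contributions from the connected components of $\Gamma$:

- $r_z-1$, if $z$ is the only controllable node of the component;
- $1$, if its controllable nodes form a clique of size at least two;
- $0$, otherwise.

**Theorem 4.1** *Suppose that (a) $\mathcal G$ has no v-structure, or (b) every node is controllable. Then*

$$\inf_\theta R(\theta)=\sigma+\kappa.$$

*Hence the supremum of the gain over random sampling is $d/(\sigma+\kappa)$, read as infinity when $\sigma+\kappa=0$.*

For example, take a binary tree with $\mathcal C\ne\emptyset$. Then $\sigma$ counts the nodes outside the smallest subtree containing $\mathcal C$. We have $\kappa=1$ if that subtree has at most two nodes, and $\kappa=0$ otherwise.

The proof deletes uncontrollable simplicial nodes one at a time, a reduction used for collapsibility in [11]. We first record how it affects the graph.

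**Lemma 4.2** *Let $\Gamma$ be chordal.*

*(i) Let $v\notin\mathcal C$ be simplicial, with neighbor set $U$. Let $S$ consist of those $s\in U$ having a path to $\mathcal C$ that meets $U\cup\{v\}$ only at $s$, and let $T=U\setminus S$. Then every path from $T\cup\{v\}$ to $\mathcal C$ meets $S$. Deleting $v$ leaves $\kappa$ unchanged and reduces $\sigma$ by*

$$\sigma_v=(r_v-1)\prod_{t\in T}r_t.$$

*(ii) Suppose every simplicial node is controllable. If $S$ is a clique or is empty, then every component of $\Gamma-S$ meets $\mathcal C$. In particular, $\sigma=0$.*

**Proof.** (i) On a path from $T\cup\{v\}$ to $\mathcal C$, the last node in $U\cup\{v\}$ cannot be $v$, so it belongs to $S$. Thus $S$ shields every clique $\{v\}\cup A$ with $A\subseteq T$.

A clique containing $v$ and some $s\in S$ is not shielded. Any shield would lie in $U\setminus\{s\}$, which the path from $s$ avoids. The shielded cliques containing $v$ therefore have total weight $\sigma_v$.

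Any path through $v$ can be shortcut. Hence the other cliques are shielded in $\Gamma$ exactly when they are shielded in $\Gamma-v$, and $\kappa$ is unchanged.

(ii) Let $D$ be a component of $\Gamma-S$. By Dirac's lemma, the graph induced on $D\cup S$ has a simplicial node in $D$. All its neighbors in $\Gamma$ lie in $D\cup S$, so it is simplicial in $\Gamma$ and hence controllable. ∎

### 4.1 The lower bound

Fix $\theta$ and a design $w$, and let $W=\sum_qw_qP(\cdot\mid q)$. Different components of $\Gamma$ are independent under every query, so $\operatorname{tr}(IJ_w^{-1})$ is a sum over components.

First consider a complete component with all nodes controllable. If it is a single node $z$, then $J_w\preceq I$, and it contributes at least $r_z-1$.

A larger complete component contributes at least $1$. To prove this, we find a nonconstant score $f$ with $J_w(f)\le I(f)$. Every function on the component is a score, and we take $f$ to be the indicator of one joint value $x$. There are two cases.

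- Suppose some $x$ has $P(x)\ge1/2$. Each $P(x\mid q)$ is either zero or at least $P(x)$. Hence $J_q(f)\le I(f)$ for every $q$.
- Otherwise, choose $x$ with $W(x)\le P(x)<1/2$. By concavity, $J_w(f)\le W(x)(1-W(x))\le I(f)$.

This proves the lower bound in case (b), where $\sigma=0$.

In case (a), take $v,U,S,T$ as in Lemma 4.2(i). Since $U$ is complete, the model consists of a model on $\Gamma-v$ and an unrestricted CPD for $X_v$ given $X_U$. A score accordingly splits as $f_0+g(x_v,x_U)$, with $E[g\mid X_U]=0$. No query involves $v$, so

$$J_w(f)=J_w(f_0)+\sum_uW(u)\operatorname{Var}(g\mid u).$$

The same decomposition holds for $I$, with $P$ in place of $W$. The trace is therefore the trace for $\Gamma-v$ plus $(r_v-1)\sum_uP(u)/W(u)$.

Write $u=(s,t)$ for the values on $S$ and $T$. Separation gives $W(s,t)=W(s)P(t\mid s)$, so the additional term equals

$$\sigma_v\sum_s\frac{P(s)}{W(s)}\ \ge\ \sigma_v.$$

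Repeat until every simplicial node is controllable. By Lemma 4.2, the deleted nodes contribute at least $\sigma$ in total.

A remaining component whose controllable nodes form a clique must be complete, by Dirac's lemma. All its nodes are then simplicial, hence controllable. These components contribute at least $\kappa$, and so $R(\theta)\ge\sigma+\kappa$.

### 4.2 Networks that approach the bound

We construct networks $P_\lambda$ that concentrate on the all-zero instance $\mathbf 0$ as $\lambda\to0$. In this subsection, implicit constants may depend on the graph and the domains.

Call instances $x,y$ *comparable* if some fixed query $q$ satisfies

$$\frac{\min\{P_\lambda(x\mid q),P_\lambda(y\mid q)\}}{P_\lambda(X\ne\mathbf 0)}\longrightarrow\infty.$$

**Lemma 4.3** *Suppose that, in some coordinates, the score at $P_\lambda$ of each direction $\phi\in\mathbb R^d$ converges to a function $f_\phi$. Suppose the linear equations $f_\phi(x)=f_\phi(y)$, over all comparable pairs, have a solution space of dimension at most $\ell$. Then $\inf_\theta R(\theta)\le\ell$.*

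**Proof.** Fix a complement $V$ of the solution space, and let $f$ be the score of $\phi\in V$ at $P_\lambda$. By compactness of the unit sphere of $V$, for small $\lambda$ some comparable pair has $(f(x)-f(y))^2=\Omega(\|\phi\|^2)$. For its query $q$,

$$J_q(f)\ge\tfrac12\min\{P_\lambda(x\mid q),P_\lambda(y\mid q)\}\,(f(x)-f(y))^2.$$

On the other hand,

$$I(f)\le E(f(X)-f(\mathbf 0))^2=O\big(P_\lambda(X\ne\mathbf 0)\,\|\phi\|^2\big).$$

Let $w$ put weight $1-\eta$ on the empty query and spread the rest uniformly over all queries. Then $J_w\succeq(1-\eta)I$, and $J_w/I\to\infty$ uniformly on $V\setminus\{0\}$. By the min-max principle, at least $d-\ell$ eigenvalues of $I^{-1}J_w$ tend to infinity, and the others are at least $1-\eta$. Thus $\limsup_\lambda\operatorname{tr}(IJ_w^{-1})\le\ell/(1-\eta)$. Let $\eta\to0$. ∎

**Case (a).** The *support* of $x$ is its set of nonzero nodes. Let $|x|$ be its size, and $\nu(x)$ its number of connected components in $\Gamma$. Define

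$$P_\lambda(x)\propto\lambda^{\,n\nu(x)+|x|}.$$

Every parent set is complete. Adding nodes in topological order therefore shows that $\nu(x)$ counts the nonzero nodes whose parents are all zero. So $\nu\in L(\Gamma)$, and $P_\lambda$ belongs to the model. We have $P_\lambda(X\ne\mathbf 0)=\Theta(\lambda^{n+1})$.

We use $L(\Gamma)$ itself as the space of directions. Two kinds of pairs are comparable, because both members have conditional probability $\Omega(\lambda^{n-1})$.

1. Two instances with connected supports and the same value $j\ne0$ at a controllable node $z$. Each has probability $\Omega(\lambda^{2n})$, and the query $X_z=j$ has probability $O(\lambda^{n+1})$.
2. For nonadjacent controllable nodes $z,z'$ in one component, the indicator of $\{z,z'\}$ and the indicator of that component. Each has probability $\Omega(\lambda^{2n+2})$. The query $X_z=X_{z'}=1$ has probability $O(\lambda^{n+3})$, since it forces $\nu\ge2$ or $|x|\ge3$.

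Let $f\in L(\Gamma)$ solve the corresponding equations. By (1), $f$ is additive over the components of the support. The first pairs make $f$ equal to a constant $c_{z,j}$ on instances with connected support and $x_z=j$.

In a component with at least two controllable nodes, instances supported on the whole component show that these constants have a common value $c$. If two of those nodes are nonadjacent, the second pair gives $2c=c$.

Thus $\kappa$ further linear conditions make all the constants zero. Then $f$ vanishes on every *anchored* instance, meaning one in which each component of the support meets $\mathcal C$. Lemma 4.3 and the next lemma complete case (a).

**Lemma 4.4** *For chordal $\Gamma$, the functions in $L(\Gamma)$ that vanish on all anchored instances form a space of dimension at most $\sigma$.*

**Proof.** We use induction on the number of nodes. Suppose $v\notin\mathcal C$ is simplicial, with $U,S,T$ as before. Write $f=f_0+g(x_v,x_U)$, where now $f_0\in L(\Gamma-v)$ and $g(0,\cdot)=0$. Then $f_0$ vanishes on the anchored instances of $\Gamma-v$.

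Let $u$ be nonzero at some $s\in S$. Extend $u$ by ones along the rest of the path from $s$ to $\mathcal C$, and by zeros elsewhere. The result is anchored for every value of $x_v$, so $g(\cdot,u)=0$. This leaves at most $\sigma_v$ free values of $g$, and Lemma 4.2(i) completes the inductive step.

Now suppose every simplicial node is controllable. If $f\ne0$, choose an inclusion-maximal $K$ with $\psi_K\ne0$ in (1), say $\psi_K(a)\ne0$. For $A\subseteq K$, let $x^A$ equal $a$ on $A$, zero on $K\setminus A$, and one outside $K$.

Each $x^A$ is anchored. Indeed, every component of $\Gamma-K$ meets $\mathcal C$ by Lemma 4.2(ii). An uncontrollable node of $K$ is not simplicial, so it has a neighbor outside $K$. Consequently

$$0=\sum_{A\subseteq K}(-1)^{|K\setminus A|}f(x^A)=\psi_K(a),$$

because terms whose clique does not contain $K$ cancel, and terms for larger cliques vanish. This contradiction shows that $f=0$. ∎

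**Case (b).** For each node $i$ and value $j\ne0$, set

$$\theta_{i,j\mid u}=\begin{cases}\lambda^2&\text{if no parent is nonzero,}\\ \lambda&\text{if exactly one parent is nonzero,}\\ 1/r_i&\text{otherwise.}\end{cases}$$

Every zero-valued node contributes a factor $\Theta(1)$ to the probability of an instance. Since $P_\lambda(X\ne\mathbf 0)=\Theta(\lambda^2)$, conditional probabilities $\Omega(\lambda)$ suffice for comparability.

Use the coordinates $\ln(\theta_{i,j\mid u}/\theta_{i,0\mid u})$. With $\phi_{i,0,u}=0$, the score of $\phi$ is

$$\sum_i\Big(\phi_{i,x_i,u_i}-\sum_j\theta_{i,j\mid u_i}\phi_{i,j,u_i}\Big),$$

which has a limit $f_\phi$. Let $\phi$ solve the equations of Lemma 4.3. Each pair below differs at one node, and its query fixes all the other nodes.

First fix $i$ and $u\ne\mathbf 0$. Let $x^j$ have $\mathbf U_i=u$, $X_i=j$, and zeros elsewhere. Then $P_\lambda(x^j)/P_\lambda(x^0)=\Theta(\theta_{i,j\mid u})$, so $x^j$ and $x^0$ are comparable. If all later nodes have $\phi=0$ at nonzero parent values, the children of $i$ contribute nothing to $f_\phi(x^j)$ or $f_\phi(x^0)$. The equation then reads $\phi_{i,j,u}=0$.

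By reverse topological induction, $\phi_{i,j,u}=0$ whenever $u\ne\mathbf 0$. Hence $f_\phi(x)$ is the sum of $\phi_{i,x_i,\mathbf 0}$ over the nonzero nodes whose parents are all zero.

Let $e_i$ be the indicator of node $i$. For an edge $i\to k$ and nonzero values $j,j'$, the instances $je_k$ and $j'e_i+je_k$ have probabilities $\Theta(\lambda^2)$ and $\Theta(\lambda^3)$. They are comparable, which gives $\phi_{k,j,\mathbf 0}=\phi_{i,j',\mathbf 0}$. In a component with at least two nodes, these coordinates therefore share one value $c$.

If the component is not complete, it contains a path $i-l-k$ with $i,k$ nonadjacent.

- If the path is $i\to l\leftarrow k$, compare $e_i+e_l$ with $e_i+e_l+e_k$. Their probabilities are $\Theta(\lambda^3)$ and $\Theta(\lambda^4)$, and their scores are $c$ and $2c$.
- Otherwise, compare $e_i+e_k$ with $e_i+e_l+e_k$. Both probabilities are $\Theta(\lambda^4)$, and the scores are $2c$ and $c$.

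Either way $c=0$. The solution space has dimension at most $\kappa$, which finishes the proof of Theorem 4.1. ∎

Together with Lemma 4.2 and Dirac's lemma, the theorem says exactly when the gain is unbounded in these two settings.

**Corollary 4.5** *Suppose $\Gamma$ is connected and (a) or (b) holds. The gain is unbounded over $\theta$ if and only if $\Gamma$ is not complete and every simplicial node is controllable.*

## 5 An Exponential Separation

Theorem 4.1 lets $N$ grow before the parameters become extreme. We now show that a large gain can appear after very few queries.

Let $\varepsilon=2^{-n}$, and adopt the convention $X_0=0$. Let $\mathcal F_n$ consist of the binary chains $X_1\to\cdots\to X_n$ with

$$a_i=P(X_i=1\mid X_{i-1}=0)\in[\varepsilon,2\varepsilon],\qquad b_i=P(X_i=1\mid X_{i-1}=1)\in[\tfrac14,\tfrac12].$$

Such a chain models faults that arise rarely and then propagate with moderate probability. All nodes are controllable. An *intervention* sets chosen nodes and samples the others from their CPDs.

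**Theorem 5.1** *For all sufficiently large $n$ and all $N\ge1$, the minimax risk over $\mathcal F_n$ is, up to absolute constants,*

$$n\varepsilon\min\{1,\,n/N\}\quad\text{with selective queries,}$$

$$n\varepsilon\min\{1,\,2^n/N\}\quad\text{with random samples or with interventions.}$$

*The second expression is also a lower bound for every selective learner whose queries and output depend on the responses only through the counts retained by the update rule of [12].*

The scale $n\varepsilon$ is the loss from misjudging all the $a_i$ by a constant factor. Reducing it to a small fraction $\delta$ takes $\Theta(n/\delta)$ selective queries, against $\Theta(2^n/\delta)$ samples or interventions.

We first choose convenient coordinates. Let $A_i,B_i$ be the logits of $a_i,b_i$. Put $D_i=\ln\frac{1-a_i}{1-b_i}$ for $2\le i\le n$, and $D_{n+1}=0$. Define

$$h_i=A_i-D_{i+1}=\ln\varepsilon+O(1),\qquad \alpha_i=B_i-D_{i+1}=O(1).$$

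Multiplying out the CPDs gives

$$\ln P(x)=\ln P(\mathbf 0)+\sum_ix_i\big[(1-x_{i-1})h_i+x_{i-1}\alpha_i\big].\tag{3}$$

Let $\Delta$ denote a difference between two chains. If both have $a_i,b_i$ in the allowed ranges, the mean value theorem gives $\Delta D_i=\bar b\,\Delta B_i-\bar a\,\Delta A_i$, with $\bar a,\bar b$ in those ranges. Therefore

$$|\Delta D_i|\le\tfrac12|\Delta D_{i+1}|+\tfrac12|\Delta\alpha_i|+2\varepsilon|\Delta h_i|.\tag{4}$$

For two members of $\mathcal F_n$, this implies $\|\Delta D\|\le\|\Delta\alpha\|+4\varepsilon\|\Delta h\|$ in the Euclidean norm. Also $P(X_i=1)\le4\varepsilon$, by induction on $i$. Decomposing the KL-divergence over CPD rows now yields

$$KL=O(\varepsilon)\big(\|\Delta A\|^2+\|\Delta B\|^2\big)=O(\varepsilon)\big(\|\Delta h\|^2+\|\Delta\alpha\|^2\big).\tag{5}$$

### 5.1 The querying algorithm

By (5), outputting any fixed member of $\mathcal F_n$ has risk $O(n\varepsilon)$. We may therefore assume that $m=\lfloor N/7\rfloor\ge n$.

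**Local queries.** By (3), the log-odds of $X_i$ given $X_{i-1}=1$ and $X_{i+1}=0$ is $\alpha_i$. The log-odds of $X_{i-1}$ given $X_{i-2}=0$ and $X_i=1$ is

$$\beta_i=\alpha_i+h_{i-1}-h_i=O(1).$$

Here $2\le i\le n$, and conditions on nonexistent nodes are omitted. For each of the two types, one query can impose the conditions for all $i$ in a residue class modulo 3. The nodes being measured are then conditionally independent. We ask each of these six queries $m$ times.

Estimate $\alpha_i$ and $\beta_i$ by empirical logits, clipped to a fixed interval that contains their possible values with margin one. The errors are independent. By Taylor's theorem, each has bias $O(1/m)$ and mean square $O(1/m)$.

Let $Z$ be the largest absolute partial sum in either sequence of errors. Doob's maximal inequality, applied to the centered errors, gives

$$EZ^2=O(n/m+n^2/m^2)=O(n/m).$$

**A long query.** The local queries determine the differences $h_i-h_{i-1}=\alpha_i-\beta_i$. It remains to find one $h_t$. Put $\pi_t=b_2\cdots b_t$. Since $B_i-D_i=\ln b_i-\ln(1-a_i)$, we have

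$$L_t:=\sum_{i=2}^t\alpha_i=\ln\pi_t+O(1).$$

Each $b_i$ lies in $[1/4,1/2]$ and $\pi_n\le2\varepsilon$, so some $t\ge3$ has $\pi_t\in(\varepsilon/2,2\varepsilon]$. Choose the $t\ge3$ for which $\hat L_t=\sum_{i=2}^t\hat\alpha_i$ is closest to $\ln\varepsilon$. On the event $Z\le1$, this choice has $\pi_t=\Theta(\varepsilon)$.

Ask the query $X_1=X_t=1$ a total of $m$ times. Given only $X_1=1$, the patterns $11\cdots11$ and $10\cdots01$ on the first $t$ nodes have probabilities $\pi_t$ and $\Theta(\varepsilon)$. Considering where the final run of ones starts gives

$$P(X_t=1\mid X_1=1)\le\pi_t+2\varepsilon\sum_{k\ge0}2^{-k}=\pi_t+4\varepsilon.$$

So when $Z\le1$, both patterns have probability $\Omega(1)$ under the query. By (3), the logarithm of their ratio is $\gamma=L_t-h_t$. Let $\hat\gamma$ be its empirical version, set to zero if a count is zero. Conditionally on any first stage with $Z\le1$, Chebyshev's inequality gives $E\min\{1,(\hat\gamma-\gamma)^2\}=O(1/m)$.

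**The estimate.** Set $\hat h_t=\hat L_t-\hat\gamma$, recover the other $\hat h_i$ from the estimated differences, and clip each to its possible range. Each error is $O(\min\{1,Z+|\hat\gamma-\gamma|\})$. Since $\Pr(Z>1)\le EZ^2$, its mean square is $O(n/m)$.

Output the member of $\mathcal F_n$ whose coordinates are closest to $(\hat h,\hat\alpha)$. This at most doubles the Euclidean error. By (5), the risk is $O(n^2\varepsilon/N)$.

### 5.2 The lower bounds

We use Assouad's lemma [13] in the following form. Suppose $\ell$ real quantities can each, independently, take two values at distance at least $\xi$. Suppose changing any one of them changes the law of the data by at most $1/2$ in KL-divergence. Then every estimator has worst-case total mean squared error $\Omega(\ell\xi^2)$. We also use $KL(P\|P')\ge(\sqrt{P(E)}-\sqrt{P'(E)})^2$, valid for every event $E$.

To treat all selective queries at once, we need a variance bound that assumes no mixing.

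**Lemma 5.2** *Every binary Markov chain $Q$ of length $n$, possibly inhomogeneous and with zero entries, satisfies $\operatorname{Var}_Q(\ln Q(X))\le12n$.*

**Proof.** Let $p_i,p_i'$ be the probabilities of $X_i=1$ after a zero and after a one, chosen arbitrarily for unreachable states. Put $\mu_i=1-|p_i'-p_i|$. Both $p_i(1-p_i)$ and $p_i'(1-p_i')$ are at most $\mu_i$.

Let $H_i(y)$ be the entropy of $X_{i+1},\dots,X_n$ given $X_i=y$, and let $g_i=H_i(1)-H_i(0)$. The entropy of a Bernoulli($p$) variable is at most $2\sqrt{p(1-p)}$, so the chain rule gives

$$|g_{i-1}|\le2\sqrt{\mu_i}+(1-\mu_i)|g_i|.$$

By Cauchy–Schwarz, $g_{i-1}^2\le4+(1-\mu_i)g_i^2$. Summing, and using $g_n=0$, yields $\sum_i\mu_ig_i^2\le4n$.

Given the past, the $i$th Doob martingale increment of $-\ln Q(X)$ is the centered version of $-\ln Q(X_i\mid X_{i-1})+g_iX_i$. The first term has second moment at most 2, and the second has variance at most $\mu_ig_i^2$. The total variance is at most $\sum_i(4+2\mu_ig_i^2)\le12n$. ∎

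**Selective queries.** Let $P_1$ have $a_i=3\varepsilon/2$ and $b_i=1/3$, and put $P_s\propto P_1^{\,s}$. We compare $P_1$ with $P_{1+\tau}$, where

$$\tau=c\min\{1/n,\ 1/\sqrt{nN}\}$$

and $c$ is a small absolute constant. By (3), $\Delta h=\tau h$ and $\Delta\alpha=\tau\alpha$.

We first check that $P_{1+\tau}\in\mathcal F_n$. Let $M$ be an absolute upper bound on $|\alpha_i|+4\varepsilon|h_i|$. If $|\Delta D_{i+1}|\le M\tau$, then

$$\Delta B_i=O(\tau),\qquad\Delta A_i=-\tau n\ln2+O(\tau).$$

For small $c$, the new $a_i,b_i$ are therefore in range, and (4) gives $|\Delta D_i|\le M\tau$. Backward induction from $D_{n+1}=0$ proves membership. It also shows that every $a_i$ decreases by $\Theta(\varepsilon n\tau)$.

Hence $P(X\ne\mathbf 0)=1-\prod_i(1-a_i)$ is $\Theta(n\varepsilon)$ under both chains and differs between them by $\Theta(\varepsilon n^2\tau)$. Its square root differs by an amount $\xi$ with $\xi^2=\Theta(n\varepsilon(n\tau)^2)$.

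For any query $q$, the distributions $P_s(\cdot\mid q)$ are binary Markov chains forming an exponential family in $s$. The second derivative of its log-normalizer is $s^{-2}\operatorname{Var}(\ln P_s(X\mid q))$, which is at most $12n$ for $s\ge1$ by Lemma 5.2. One response therefore contributes at most $6n\tau^2$ to the KL-divergence. By the chain rule, $N$ adaptive queries contribute at most $6c^2$.

Assouad's lemma with $\ell=1$ gives risk $\Omega(n\varepsilon\min\{1,n/N\})$.

**Interventions and random samples.** Fix $b_i=1/3$, and let each $a_i$ be $\varepsilon$ or $(1+\eta)\varepsilon$, where $\eta^2=c\min\{1,1/(N\varepsilon)\}$. An intervention, including the empty one, draws at most once from each CPD row. Changing one $a_i$ therefore changes the law of the data by $O(N\varepsilon\eta^2)=O(c)$.

The loss is at least $\frac12\sum_i(\sqrt{a_i}-\sqrt{\hat a_i})^2$. Assouad's lemma with $\ell=n$ gives risk $\Omega(n\varepsilon\eta^2)$, as required.

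Random sampling attains this bound, using empirical frequencies clipped to their ranges. A row observed $Y$ times has expected conditional loss $O(1/(Y+1))$. If its parent value has probability $p$, then $Y$ is binomial and $pE[1/(Y+1)]\le1/(N+1)$. The risk is thus $O(n/N)$, and it is also $O(n\varepsilon)$ by (5).

**The update rule of [12].** Let $X_k$ be the last node in a query. The rule retains counts only for $X_{k+1},\dots,X_n$. These counts depend only on $(X_k,\dots,X_n)$, which has the same law under the query as under the intervention that sets $X_k$ to its queried value. A learner using only these counts can therefore be simulated with interventions, and the preceding lower bound applies. This finishes the proof of Theorem 5.1. ∎

## 6 Discussion and Conclusions

We have determined the largest asymptotic gain from selective queries in networks without v-structures and in fully controllable networks. The results support the view in [12] that the benefit comes from rare events. They also show that most of the available benefit can lie in the upstream information. On our chains, no choice of queries or priors recovers it under the original update rule.

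These gains concern favorable parameters, and they depend on being able to request rare cases at unit cost. Since $J_q\preceq I/P(q)$, a large gain requires queries of small probability. In a pool-based setting, the saving is therefore in the number of instances examined fully, and the pool must still be large enough to contain them.

The formula of Theorem 4.1 needs some hypothesis. For the binary network $X_1\to X_3\leftarrow X_2$ with only the roots controllable, $\sigma+\kappa=0$. Yet the scores of the three nodes are uncorrelated under every query, and each contributes at least one to the trace, so $R(\theta)\ge3$. Finding the limit for general networks with both v-structures and uncontrollable nodes remains open.
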